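# Minimax separation rates for the Wishart kernel two-sample test on the cone of positive definite matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which alternatives the Wishart kernel two-sample test of Ouimet (2026a) can detect, and whether any test does better. Let $r=d(d+1)/2$, and measure smoothness of order $s>0$ along the geodesics of the affine-invariant metric. Around every square-integrable density $f$ of that smoothness, we identify the local minimax $L^2$ separation rate as the root of one equation. The permutation test attains this rate when the sample sizes are equal. The rate is Ingster's $n^{-2s/(4s+r)}$ if and only if $\int f(S)^2|S|^{-(d+1)/2}\,\mathrm dS<\infty$. Otherwise it is governed by nearly singular matrices: for $d\ge2$ and the Wishart law with $d+1$ degrees of freedom, it is $n^{-2s/\{(d+3)s+r\}}$. Aggregation over bandwidths adapts to $s$ and $f$ at an iterated logarithmic cost. The optimality has two limits. Under Euclidean smoothness, the test cannot improve on the slower rate and is suboptimal. With unequal sample sizes, it loses consistency at an explicit threshold: for $d\ge6$, one additional observation can reduce its limiting power from one to the nominal level.

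## 1. Introduction

Sample covariance matrices, realized covariances and diffusion tensors take values in the cone $\mathcal S_{++}^d$ of positive definite matrices, which has dimension $r=d(d+1)/2$. To compare two samples of such data, Ouimet (2026a) proposed the integrated squared difference of two Wishart kernel density estimators (KDEs), in the spirit of Anderson et al. (1994). The Wishart kernel of Belzile et al. (2026) avoids boundary bias by contracting as the evaluation point approaches a singular matrix. However, the null limits in Ouimet (2026a) require negative moments of the determinant, which excludes densities that stay positive at the boundary. Power is treated there through a consistency remark and simulations. We ask for which testing problem, if any, a kernel that contracts at the boundary is the right choice.

In $\mathbb R^r$, the minimax $L^2$ separation rate for bounded densities of smoothness $s$ is $n^{-2s/(4s+r)}$ (Ingster, 1987; Arias-Castro et al., 2018). Translation-invariant kernels attain it (Fromont et al., 2013; Li and Yuan, 2024), also under permutation calibration (Kim et al., 2022; Schrab et al., 2023). Recent developments include Choi et al. (2026) and Hagrass and Sriperumbudur (2026). The standard analysis bounds the second moment of the kernel. For the Wishart kernel, that moment can be infinite even when the density is bounded.

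A second line of work lets the rate depend on a reference distribution. Valiant and Valiant (2017) introduced this viewpoint for multinomials. Balakrishnan and Wasserman (2019) and Chhor and Carpentier (2021) developed it for goodness-of-fit testing of Hölder densities, the latter under an additional condition when $s>1$. We borrow their division of the sample space into a bulk and a sparsely sampled tail. Here the division is made by the determinant, and one statistic handles both parts.

For asymmetric kernels, minimax theory has concentrated on estimation; see Bertin and Klutchnikoff (2011) and Ouimet (2026b). The same is true of the theory for intrinsic smoothness on symmetric spaces (Haff et al., 2011; Asta, 2021). We know of no earlier minimax testing result for the Wishart kernel, or for smoothness classes adapted to the boundary of $\mathcal S_{++}^d$.

Our main result is that the balanced Wishart test is locally minimax under affine-invariant smoothness, for every $s>0$ and every reference density of that smoothness. The density need not be bounded or continuous, and no determinant moment is assumed. The resulting rates can be polynomially slower than Ingster's, and their dependence on $d$ persists as $s\to\infty$.

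Section 2 fixes notation and Section 3 states the results. Section 4 lists some remaining questions. Appendix A contains the proofs, and Appendix B the lemmas on which they rest.

## 2. Definitions and notation

Fix $d\in\mathbb N$ and put $q=(d+1)/2$, so that $r=dq$. Write $\mathcal S^d$ for the real symmetric matrices, $|\cdot|$ for the determinant and $\mathrm{etr}=\exp\circ\operatorname{tr}$. Unmarked integrals are over $\mathcal S_{++}^d$ with respect to $\mathrm dS=\prod_{i\le j}\mathrm dS_{ij}$, and $\|\cdot\|_2$ is the corresponding $L^2$ norm. We write $u\ll v$, or $v\gg u$, if $u\le Cv$ for a constant depending only on $d$ and the fixed parameters. We write $u\asymp v$ if both inequalities hold.

For $\nu>d-1$ and $\Sigma\in\mathcal S_{++}^d$, the Wishart density is
$$K_{\nu,\Sigma}(X)=\frac{|X|^{\nu/2-q}\,\mathrm{etr}(-\Sigma^{-1}X/2)}{|2\Sigma|^{\nu/2}\,\Gamma_d(\nu/2)} .$$
For a bandwidth $b>0$, set $k_{b,S}=K_{1/b+d+1,\,bS}$ and
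$$W_bg(S)=\int k_{b,S}(X)g(X)\,\mathrm dX,\qquad \kappa_b(X,Y)=\int k_{b,S}(X)k_{b,S}(Y)\,\mathrm dS .$$
By Ouimet (2026a, Proposition 1 and Appendix B),
$$\kappa_b(X,Y)=2^rA_d(b)\,|X+Y|^{-q}e^{-\Phi(X,Y)/b},\qquad \Phi(X,Y)=\log\frac{|(X+Y)/2|}{|XY|^{1/2}}\ge0, \tag{1}$$
where $b^{r/2}A_d(b)$ has a finite positive limit as $b\downarrow0$. In particular, $\kappa_b(X,X)=A_d(b)|X|^{-q}$.

Let $Z_1,\dots,Z_{n_1}$ have density $f^{(1)}$ and $Z_{n_1+1},\dots,Z_n$ have density $f^{(2)}$, all independent, with $n=n_1+n_2$. For a set $\mathcal I\subseteq\{1,\dots,n\}$ of size $n_1$, define
$$T_{\mathcal I}=\sum_{i,j=1}^n\omega_i\omega_j\kappa_b(Z_i,Z_j),\qquad \omega_i=\begin{cases}\sqrt{n_2/(nn_1)},& i\in\mathcal I,\\ -\sqrt{n_1/(nn_2)},& i\notin\mathcal I.\end{cases}$$
The subscript "obs" refers to $\mathcal I=\{1,\dots,n_1\}$. Thus $T_{\rm obs}$ is $n_1n_2/n$ times the squared $L^2$ distance between the two Wishart KDEs. Let $\mathsf P_{\mathcal I}$ denote probability over a uniform $\mathcal I$ given the data. The test $\psi_{b,\alpha}$ rejects $f^{(1)}=f^{(2)}$ when $p_{\rm perm}=\mathsf P_{\mathcal I}(T_{\mathcal I}\ge T_{\rm obs})\le\alpha$. It has level $\alpha$ by exchangeability.

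The affine-invariant distance is $d_A(X,Y)=\|\log(X^{-1/2}YX^{-1/2})\|_F$. Both $d_A$ and the measure $|X|^{-q}\mathrm dX$ are invariant under congruence. Hence, for the $d_A$-ball $\mathcal B(S,h)$ with $h\le10$,
$$|X|\asymp|S|\ \text{ on }\mathcal B(S,h),\qquad \int_{\mathcal B(S,h)}\mathrm dX\asymp h^r|S|^q. \tag{2}$$

The geodesics through $S$ are $u\mapsto S^{1/2}e^{uH}S^{1/2}$, $H\in\mathcal S^d$. For $s>0$ and $m=\lfloor s\rfloor+1$, put
$$\Delta_H^mg(S)=\sum_{k=0}^m(-1)^{m-k}\binom mk g(S^{1/2}e^{kH}S^{1/2}),$$
$$[g]_s=\sup_{0<\|H\|_F\le1}\|H\|_F^{-s}\Big(\int_{O(d)}\|\Delta^m_{OHO^\top}g\|_2^2\,\mathrm dO\Big)^{1/2},$$
where $\mathrm dO$ is the Haar probability measure. This is the Nikol'skii seminorm with geodesics in place of straight lines. As in the moduli of Ditzian and Totik (1987), the Euclidean step length shrinks near the boundary. The seminorm is finite for restrictions of functions in $C_c^m(\mathcal S^d)$, and a congruence multiplies $[g]_s$ and $\|g\|_2$ by the same factor.

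Finally, for a density $f\in L^2$ and $t>0$, let
$$w_t(S)=\min\{1,t|S|^{-q}\},\qquad Q_f(t)=\int f(S)^2w_t(S)\,\mathrm dS .$$
For real $n>0$, the *critical radius* $\rho_n=\rho_n(f,s)$ is the unique positive solution of
$$\rho^2=Q_f\big(n^{-2}\rho^{-2-r/s}\big). \tag{3}$$
The symbol $b_0\in(0,1]$ denotes the constant, depending only on $d$, fixed in Lemmas 6 and 7.

## 3. Main results

We start with a finite-sample power bound that assumes only square integrability.

**Proposition 1.** *Let $n_1=n_2\ge2$, $\alpha,\beta\in(0,1)$, $0<b\le b_0$ and $t>0$. Let $f^{(1)},f^{(2)}\in L^2$, and put $g=f^{(1)}-f^{(2)}$ and $\bar f=(f^{(1)}+f^{(2)})/2$. There is a constant $C=C(d,\beta)$ such that $\psi_{b,\alpha}$ has power at least $1-\beta$ whenever*
$$\|W_bg\|_2^2\ge C\left\{Q_{\bar f}(t)+\frac{\log(e/\alpha)}{n\,b^{r/4}}\Big(\frac{Q_{\bar f}(t)}{t}\Big)^{1/2}\right\}. \tag{4}$$

The next result shows that, after balancing this bound against the smoothing bias, no test can do better. Given $s,L>0$ and $M>1$, let $\mathcal A(f,\rho)$ be the set of pairs of densities satisfying
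$$f^{(1)},f^{(2)}\le Mf,\qquad [f^{(1)}-f^{(2)}]_s\le L,\qquad \|f^{(1)}-f^{(2)}\|_2\ge\rho .$$

**Theorem 2 (Local minimax rate).** *Fix $s,L>0$, $M>1$ and $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$. There are constants $c,C>0$, depending only on these parameters and $d$, with the following property. For every density $f\in L^2$ with $[f]_s\le L$, and all $n$ beyond a threshold depending on $f$:*

*(i) If $n_1=n_2$ and $b=\rho_n^{2/s}$, then $\psi_{b,\alpha}$ has power at least $1-\beta$ throughout $\mathcal A(f,C\rho_n)$.*

*(ii) For any $n_1+n_2=n$, every test whose rejection probability under $(f,f)$ is at most $\alpha$ has power less than $1-\beta$ at some pair in $\mathcal A(f,c\rho_n)$.*

*(iii) Let $n_1=n_2$ and $J=\lceil4\log_2n\rceil$. The level-$\alpha$ test $\max_{1\le j\le J}\psi_{2^{-j},\,\alpha/J}$, which uses neither $f$ nor $s$, has power at least $1-\beta$ throughout $\mathcal A(f,C\rho_{n/\log\log n})$.*

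**Remark 1.** Lemma 9 shows that $n^{2s/(4s+r)}\rho_n$ increases to $V_{2,2}^{\,s/(4s+r)}$, where
$$V_{2,2}=\int f(S)^2|S|^{-q}\,\mathrm dS\in(0,\infty].$$
This is the constant in the limiting null variance of Ouimet (2026a, Theorem 2). Its finiteness is therefore necessary and sufficient for Ingster's rate. The same monotonicity shows that adaptation in (iii) costs at most a factor $(\log\log n)^{2s/(4s+r)}$.

For Wishart densities, equation (3) can be solved up to constants. Such a density is square integrable exactly when $\nu>d$.

**Corollary 3 (Wishart reference densities).** *Let $f=K_{\nu,\Sigma}$ with $\nu>d$. Then $[f]_s<\infty$ for every $s>0$, and the minimax rate in Theorem 2 is*
$$\rho_n\asymp\begin{cases} n^{-2s/(4s+r)}, & \nu>(3d+1)/2,\\[1mm] (n^{-2}\log n)^{s/(4s+r)}, & \nu=(3d+1)/2,\\[1mm] n^{-2s/\{(2+\frac{d+1}{\nu-d})s+r\}}, & d<\nu<(3d+1)/2.\end{cases}$$

**Remark 2.** For $\nu=d+1$, the density is bounded and positive up to the boundary. When $d\ge2$, its rate is $n^{-2s/\{(d+3)s+r\}}$, and the exponent tends to $2/(d+3)$ rather than $1/2$ as $s\to\infty$. The reason is visible in (2). A thin layer near the boundary contains many geodesic balls, too small to receive two observations, on which the densities may differ by a constant factor. In the last two regimes of the corollary, (1) and (2) give $\iint\kappa_b^2\,f\otimes f=\infty$. The test is therefore rate optimal although its kernel has infinite variance.

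The contraction of the kernel has a price when the alternatives are smooth in the Euclidean sense. Let $H^s$ be the usual Sobolev space on $\mathcal S^d\cong\mathbb R^r$. For bounded densities whose difference lies in a ball of $H^s$, a Gaussian kernel test attains $n^{-2s/(4s+r)}$ (Schrab et al., 2023). The Wishart test does not, even for alternatives supported away from the boundary.

**Theorem 4 (Suboptimality under Euclidean smoothness).** *Let $d\ge2$, $s>0$, $\alpha\in(0,1/2)$, $f=K_{d+1,\mathrm{Id}}$ and $n_1=n_2$. There are constants $c,\beta>0$ with the following property. For any deterministic bandwidths $b_n\le b_0$ with $n^2b_n^{r/2}\to\infty$, and all large $n$, there is a density $f+g_n\le2f$ such that $g_n$ is smooth and supported in $\{\|S-\mathrm{Id}\|_F\le1/2\}$,*
$$\|g_n\|_{H^s}\le1,\qquad \|g_n\|_2\ge c\,n^{-2s/\{(d+3)s+r\}},$$
*and $\psi_{b_n,\alpha}$ has power at most $1-\beta$ at $(f,f+g_n)$.*

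Equality of the sample sizes in Theorem 2(i) is also more than a convenience. We show this for Wishart laws whose scale matrices have the same determinant. These include the alternatives differing only in orientation that motivate the test in Ouimet (2026a).

**Theorem 5 (Consistency threshold for unequal samples).** *Let $f^{(\ell)}=K_{\nu,\Sigma_\ell}$, where $\nu>d$, $\Sigma_1\ne\Sigma_2$ and $|\Sigma_1|=|\Sigma_2|$. Assume $n_1/n\to\gamma\in(0,1)$, and put $\zeta=(d+1)/(\nu-d+1)$.*

*(i) If $|n_1-n_2|\,n^{\zeta-3}\to0$, then for every fixed $b>0$ and $\alpha\in(0,1)$, the power of $\psi_{b,\alpha}$ tends to one.*

*(ii) If $|n_1-n_2|\,n^{\zeta-3}\to\infty$, then $p_{\rm perm}$ converges in law to the uniform distribution on $(0,1)$, so the power tends to $\alpha$. This holds for every bandwidth rule, including data-driven ones, provided the common bandwidth is held fixed across relabelings.*

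**Remark 3.** Take $\nu=d+1$, so that $\zeta=(d+1)/2$. For $d=4$, consistency fails once $|n_1-n_2|/\sqrt n\to\infty$. For $d\ge6$, the test is consistent with sample sizes $(N,N)$, and has limiting power $\alpha$ with sample sizes $(N,N+1)$. Cross-validating the bandwidth does not help. Discarding the surplus observations does: when $n_1/n\to\gamma\in(0,1)$, it changes $\rho_n$ only by a constant factor, by Lemma 9, and so restores the optimal rate.

## 4. Conclusion and outlook

The balanced Wishart test is locally minimax when smoothness is measured in the affine-invariant geometry. The rate depends on the reference density only through the distribution of the determinant under $f^2$. The large kernel values near singular matrices are also what make the test suboptimal for Euclidean alternatives and sensitive to unequal sample sizes.

We have not determined the optimal power of $\log\log n$ in Theorem 2(iii), nor whether a bandwidth selected by cross-validation attains $\rho_n$. The critical case $|n_1-n_2|\asymp n^{3-\zeta}$ of Theorem 5 is also left open.

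## Appendix A. Proofs

### A.1. Proof of Proposition 1

Write $N=n/2$, and let $e_i=\pm1$ be the sign of $\omega_i$. Since $\omega_i^2=1/n$, the diagonal part of $T_{\mathcal I}$ does not depend on $\mathcal I$. The $p$-value is therefore that of
$$U_{\mathcal I}=n^{-2}\sum_{i\ne j}e_ie_j\kappa_b(Z_i,Z_j).$$

**Step 1: splitting the kernel.** Write $\kappa_b=\kappa'+\kappa''$ by restricting the integral that defines $\kappa_b$ to $\{|S|^q>t\}$ and to its complement, respectively. Both kernels are nonnegative and positive semidefinite. Split $U_{\mathcal I}=U'_{\mathcal I}+U''_{\mathcal I}$ accordingly, and put
$$\tau=\iint\kappa''\,\bar f\otimes\bar f,\qquad \sigma^2=\iint(\kappa')^2\,\bar f\otimes\bar f .$$
By Jensen's inequality and Lemma 6(b),
$$\tau=\int_{|S|^q\le t}(W_b\bar f)^2\le\int w_t\,W_b(\bar f^2)\le2Q_{\bar f}(t). \tag{5}$$
By Cauchy–Schwarz and Lemma 6(c), $\kappa'(X,Y)\ll b^{-r/2}t^{-1}w_t(X)^{1/2}w_t(Y)^{1/2}$. Apply this to one factor of $(\kappa')^2$ and bound the other by $\kappa_b$. Lemma 6(a) then gives
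$$\sigma^2\ll b^{-r/2}t^{-1}\|W_b(w_t^{1/2}\bar f)\|_2^2\ll b^{-r/2}Q_{\bar f}(t)/t. \tag{6}$$
Since $f^{(\ell)}\le2\bar f$, for $i\ne j$ we have $\mathsf E\kappa''(Z_i,Z_j)\le4\tau$ and $\mathsf E\kappa'(Z_i,Z_j)^2\le4\sigma^2$. In particular,
$$\max_{\mathcal I}|U''_{\mathcal I}|\le B:=n^{-2}\sum_{i\ne j}\kappa''(Z_i,Z_j),\qquad \mathsf EB\le4\tau. \tag{7}$$

**Step 2: the observed statistic.** Let $\phi(X)\in L^2$ be the function $S\mapsto k_{b,S}(X)\mathbf 1\{|S|^q>t\}$, so that $\kappa'(X,Y)=\langle\phi(X),\phi(Y)\rangle$. Let $\mu_\ell$ be the mean of $\phi$ in population $\ell$, and put $\vartheta=\|\mu_1-\mu_2\|_2$. Since $|g|\le2\bar f$,
$$\|W_bg\|_2^2-4\tau\le\vartheta^2\le\|W_bg\|_2^2. \tag{8}$$
The operator $\mathsf E\{\phi(Z_i)\otimes\phi(Z_i)\}$ has Hilbert–Schmidt norm at most $2\sigma$. Hence $\mathsf E\langle\phi(Z_i),v\rangle^2\le2\sigma\|v\|_2^2$ for all $v\in L^2$, and $\|\mu_\ell\|_2^2\le2\sigma$.

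A direct computation gives $\mathsf EU'_{\rm obs}=\vartheta^2/4-(\|\mu_1\|_2^2+\|\mu_2\|_2^2)/(2n)$. With $\eta_i=\phi(Z_i)-\mathsf E\phi(Z_i)$ and $v_i=N(\mu_1-\mu_2)-e_i\mathsf E\phi(Z_i)$,
$$U'_{\rm obs}-\mathsf EU'_{\rm obs}=\frac2{n^2}\sum_ie_i\langle\eta_i,v_i\rangle+\frac1{n^2}\sum_{i\ne j}e_ie_j\langle\eta_i,\eta_j\rangle .$$
The first term has variance $\ll\sigma\vartheta^2/n+\sigma^2/n^3$, and the second has variance at most $8\sigma^2/n^2$. Therefore
$$\mathsf E\big|U'_{\rm obs}-\vartheta^2/4\big|\ll\vartheta(\sigma/n)^{1/2}+\sigma/n. \tag{9}$$

**Step 3: the permutation quantile.** We use the pairing device of Kim et al. (2022). Generate a uniform labeling by splitting the indices uniformly into $N$ pairs $(i_k,j_k)$ and setting $e_{i_k}=-e_{j_k}=\varepsilon_k$, with independent uniform signs $\varepsilon_k$. Pairs with both indices in the same block contribute negatively, so
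$$n^2U'_{\mathcal I}\le\sum_{k\ne l}\varepsilon_k\varepsilon_lh_{kl},\qquad h_{kl}=\langle\phi(Z_{i_k})-\phi(Z_{j_k}),\phi(Z_{i_l})-\phi(Z_{j_l})\rangle .$$
Moreover, $\sum_{k\ne l}h_{kl}^2\le4\sum_{i\ne j}\kappa'(Z_i,Z_j)^2$.

For $\lambda\ge2$, the $L^\lambda$ norm of a quadratic Rademacher chaos is at most $\lambda-1$ times its $L^2$ norm (Bonami, 1970). Take $\lambda=2\log(e/\alpha)$ and apply Markov's inequality. For a universal $C_0$, we obtain
$$\mathsf P_{\mathcal I}(U'_{\mathcal I}>B')\le\alpha,\qquad B':=C_0\log(e/\alpha)\,n^{-2}\Big\{\sum_{i\ne j}\kappa'(Z_i,Z_j)^2\Big\}^{1/2}.$$
Also, $\mathsf EB'\ll\log(e/\alpha)\sigma/n$.

**Step 4: conclusion.** By (7), the test rejects if $U'_{\rm obs}>2B+B'$. By (9) and Markov's inequality, this has probability at least $1-\beta$ once $\vartheta^2$ exceeds a sufficiently large multiple of $\tau+\log(e/\alpha)\sigma/n$. In view of (5), (6) and (8), condition (4) guarantees this. ∎

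### A.2. Proof of Theorem 2

Implied constants in this proof do not depend on $f$. Put
$$\rho=\rho_n,\qquad h=\rho^{1/s},\qquad t=(n^2\rho^2h^r)^{-1},$$
so that $Q_f(t)=\rho^2$. By Lemma 9, $h\to0$ and $n\rho^2\to\infty$.

**Step 1: the upper bounds.** With $b=h^2$ and $Q_{\bar f}\le M^2Q_f$, the right side of (4) is $\ll\rho^2$. Lemma 7 gives $\|W_bg\|_2\ge\|g\|_2/2-O(\rho)$. This proves (i).

For (iii), replace $n$ by $n'=n/\log\log n$ in the definitions of $\rho$, $h$ and $t$. By Lemma 9, eventually $2n^{-4}\le h^2\le b_0/2$, so the grid contains a bandwidth in $[h^2/2,h^2]$. Since $\log(eJ/\alpha)/n\ll1/n'$, the same computation applies to the test at that bandwidth.

**Step 2: disjoint balls carrying the signal.** We turn to (ii). Take a maximal $h$-separated set for $d_A$. The balls of radius $h$ about its points cover the cone. By (2), each point has a bounded number of others within distance $5h$. A greedy coloring therefore splits the set into a bounded number of $5h$-separated classes.

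One class carries a fixed fraction of $\int f^2w_t$. We thus obtain finitely many points $S_j$ such that the balls $\mathcal B_j=\mathcal B(S_j,2h)$ are disjoint and
$$\sum_j\int_{\mathcal B(S_j,h)}f^2w_t\gg\rho^2. \tag{10}$$

**Step 3: the perturbations.** Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3,\infty)$. For a small constant $\delta>0$ and signs $\varepsilon=(\varepsilon_j)$, define
$$\xi_j=\delta\,w_t(S_j)^{1/2}\chi\{d_A(S_j,\cdot)^2/h^2\},\qquad \xi_\varepsilon=\sum_j\varepsilon_j\xi_j,$$
$$\bar\xi_\varepsilon=\int f\xi_\varepsilon,\qquad f_\varepsilon=f(1+\xi_\varepsilon-\bar\xi_\varepsilon).$$
Since $|\xi_\varepsilon|\le\delta$, the function $f_\varepsilon$ is a density bounded by $Mf$ when $\delta$ is small.

For $k\le m$, the $k$th derivative of $\xi_\varepsilon$ along any unit-speed geodesic is $O(\delta h^{-k}w_t^{1/2})$. Indeed, $w_t\asymp w_t(S_j)$ on $\mathcal B_j$ by (2). A congruence reduces the remaining factor to $\chi(\|h^{-1}\log X\|_F^2)$, and the logarithm is smooth on the compact set $\{\|\log X\|_F\le2\}$. Lemma 8 now yields
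$$[f_\varepsilon-f]_s\ll\delta\big\{[f]_s+h^{-s}Q_f(t)^{1/2}\big\}\le\delta(L+1).$$
Hence $[f_\varepsilon-f]_s\le L$ when $\delta$ is small.

**Step 4: indistinguishability.** We apply Ingster's second-moment method, with uniform signs. Put $v_j=\int f\xi_j^2$. Cauchy–Schwarz, (2) and the inequality $w_t(S)|S|^q\le t$ give
$$\sum_jv_j^2\ll\delta^4\sum_jw_t(S_j)^2h^r|S_j|^q\int_{\mathcal B_j}f^2\ll\delta^4h^rt\,Q_f(t)=\delta^4n^{-2}. \tag{11}$$
Let $z_j=\int f\xi_j$. The covariance matrix of the $\xi_j$ under $f$ is $\Omega=\operatorname{diag}(v_j)-zz^\top$. As $0\preceq\Omega\preceq\operatorname{diag}(v_j)$, we have
$$\operatorname{tr}\Omega^2\ll\delta^4n^{-2},\qquad \|z\|^2\le\max_jv_j\ll\delta^2/n .$$

Let $\mathcal L$ be the likelihood ratio of the mixture of the pairs $(f,f_\varepsilon)$ against $(f,f)$. Let $\varepsilon'$ be an independent copy of $\varepsilon$. Then
$$\mathsf E_{f,f}\mathcal L^2=\mathsf E(1+\varepsilon^\top\Omega\varepsilon')^{n_2}\le\mathsf E\exp(n_2\varepsilon^\top\Omega\varepsilon')\le|\mathrm{Id}-n_2^2\Omega^2|^{-1/2}\le\exp\{O(\delta^4)\}.$$
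The second inequality replaces $\varepsilon$ and $\varepsilon'$ successively by standard Gaussian vectors, using $\cosh x\le e^{x^2/2}$. Any test as in (ii) therefore has average power at most $\alpha+O(\delta^2)$ over the mixture. Fix $\delta$ so that this is smaller than $1-\beta$.

**Step 5: separation.** By (10), $\|f\xi_\varepsilon\|_2\ge c_1\delta\rho$ for some $c_1>0$ and every $\varepsilon$. Since $\mathsf E\bar\xi_\varepsilon^2=\|z\|^2\ll\delta^2/n$,
$$\mathsf P\big(|\bar\xi_\varepsilon|\,\|f\|_2>c_1\delta\rho/2\big)\ll\|f\|_2^2/(n\rho^2)\to0 .$$
Thus $(f,f_\varepsilon)\in\mathcal A(f,c_1\delta\rho/2)$ with probability tending to one. Power at least $1-\beta$ throughout that set would contradict Step 4. ∎

### A.3. Proof of Corollary 3

Smoothness follows from Lemma 10(b). Put $\theta=(\nu-d)/q$ and $t=n^{-2}\rho_n^{-2-r/s}$, which tends to zero by Lemma 9. According to Lemma 10(c), equation (3) reads $\rho_n^2\asymp t$, $\rho_n^2\asymp t\log(1/t)$ or $\rho_n^2\asymp t^\theta$, for $\theta>1$, $\theta=1$ and $\theta<1$, respectively. In the middle case, $\log(1/t)\asymp\log n$. Solving for $\rho_n$ gives the three rates, because $\theta=1$ means $\nu=(3d+1)/2$. ∎

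### A.4. Proof of Theorem 4

We show that, with probability bounded away from zero, one close pair of nearly singular observations from opposite samples dominates the statistic. Keep the notation of Section A.1, write $b=b_n$, and set
$$u=(n^2b^{r/2})^{-2/(d+3)},\qquad t=u^q .$$
Then $u\to0$, $n^2b^{r/2}tu=1$, and $nu\ge n^{(d-1)/(d+3)}\to\infty$.

**Step 1: the alternative.** Let $h=n^{-2/\{(d+3)s+r\}}$. Fix a nonzero $\varphi\in C_c^\infty(\mathcal S^d)$ with integral zero. Choose $\asymp h^{-r}$ translates $\varphi_j$ of $\varphi(\cdot/h)$ with disjoint supports in $\{\|S-\mathrm{Id}\|_F\le1/2\}$, and put $g_n=\delta h^s\sum_j\varepsilon_j\varphi_j$.

For all signs, $\|g_n\|_2\asymp\delta h^s$ and $\|g_n\|_{H^m}\ll\delta h^{s-m}$. Interpolation gives $\|g_n\|_{H^s}\le1$ for a small fixed $\delta$. Also, $|g_n|\le f$ for large $n$.

By Lemma 6(a) and (1), $\|W_b\varphi_j\|_2^2\ll\min(h^r,b^{-r/2}h^{2r})$. Averaging over the signs shows that some choice of them satisfies
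$$\|W_bg_n\|_2^2\ll h^{2s}\min(1,h^rb^{-r/2})\le h^{2s}(h^rb^{-r/2})^{2/(d+3)}=u .$$
Lemma 10(c) gives $Q_f(t)\asymp u$. Hence, by (5), (6) and (8),
$$\tau+\sigma/n+\vartheta^2\ll u. \tag{12}$$

**Step 2: a dominant pair.** Let $\epsilon\in(0,1)$, to be chosen below. Implied constants do not depend on it. Let $\mathcal D$ be the set of symmetric matrices
$$S=\begin{pmatrix}S_0&v\\v^\top&y\end{pmatrix}\quad\text{with}\quad\|S_0-\mathrm{Id}\|_F\le1/2,\quad\|v\|\le1,\quad\epsilon u/2\le|S|\le\epsilon u .$$
Since $|S|=|S_0|(y-v^\top S_0^{-1}v)$, this is a bounded subset of the cone with volume $\asymp\epsilon u$. For $i\le N<j$, define
$$\mathcal E_{ij}=\{Z_i\in\mathcal D,\ d_A(Z_i,Z_j)\le\sqrt b\}.$$
For large $n$, both densities are $\asymp1$ on the region involved. By (2),
$$\pi:=\mathsf P(\mathcal E_{ij})\asymp b^{r/2}(\epsilon u)^{q+1}=\epsilon^{q+1}n^{-2}.$$

If the eigenvalues of $X^{-1}Y$ are $e^{x_k}$, then $\Phi(X,Y)=\sum_k\log\cosh(x_k/2)\le d_A(X,Y)^2/8$. Hence (1) gives, for some $c_2>0$,
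$$2n^{-2}\kappa_b(Z_i,Z_j)\ge c_2\epsilon^{-q}u\quad\text{on }\mathcal E_{ij}. \tag{13}$$

**Step 3: the remaining terms.** Write $U_{\mathcal I}=2n^{-2}e_ie_j\kappa_b(Z_i,Z_j)+V_{\mathcal I}$, and put
$$\Xi_{ij}=|V_{\rm obs}|+\mathsf E_{\mathcal I}\big(|V_{\mathcal I}|\ \big|\ e_i=e_j\big).$$
We claim that
$$\mathsf E(\Xi_{ij}\mid Z_i,Z_j)\le C_1u. \tag{14}$$
The densities are bounded, and $\int\kappa_b(X,Y)\,\mathrm dY\le2$ by Lemma 6(a). So the terms containing exactly one of $i,j$ contribute $O(1/n)=o(u)$. The terms containing neither index are independent of $(Z_i,Z_j)$. Under the observed labeling, they form a balanced statistic on $n-2$ observations, and contribute $O(u)$ by (7), (9) and (12).

Conditionally on $e_i=e_j$, the other $n-2$ signs are exchangeable with sum $\pm2$. Expanding the second and fourth powers of that sum shows that products of two and four distinct signs have means $O(n^{-1})$ and $O(n^{-2})$. By Cauchy–Schwarz, for any symmetric array $(a_{kl})$ indexed by these observations,
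$$\mathsf E_{\mathcal I}\Big\{\Big(\sum_{k\ne l}e_ke_la_{kl}\Big)^2\ \Big|\ e_i=e_j\Big\}\ll\sum_{k\ne l}a_{kl}^2 .$$
Apply this to $\kappa'$, and apply (7) to $\kappa''$. The contribution is $O(\sigma/n+\tau)=O(u)$, which proves (14).

**Step 4: conclusion.** Let $\mathcal G_{ij}=\mathcal E_{ij}\cap\{\Xi_{ij}\le2C_1u\}$. By (14), $\mathsf P(\mathcal G_{ij})\ge\pi/2$. For small $\epsilon$, (13) implies that $U_{\rm obs}<0$ on $\mathcal G_{ij}$. On the same event, Markov's inequality gives
$$p_{\rm perm}\ge\mathsf P_{\mathcal I}(U_{\mathcal I}\ge0)\ge\frac{N-1}{2N-1}\Big(1-\frac{2C_1\epsilon^q}{c_2}\Big).$$
Fix $\epsilon$ so that this exceeds $\alpha$ for large $n$.

Events $\mathcal E_{ij}$ with disjoint indices are independent. By (2), two of them sharing one index occur together with probability $O(\pi b^{r/2}t)$. Since $Nb^{r/2}t=1/(2nu)\to0$, the second-moment inequality yields
$$\mathsf P\Big(\bigcup_{i\le N<j}\mathcal G_{ij}\Big)\ge\frac{(N^2\pi/2)^2}{N^2\pi\{1+o(1)+N^2\pi\}} .$$
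The right side is bounded below, because $N^2\pi\asymp\epsilon^{q+1}$. The test accepts on this union. ∎

### A.5. Proof of Theorem 5

**Step 1: decomposition.** Put $Y_i=|Z_i|^{-q}$ and $\Lambda_{\mathcal I}=\sum_{i\in\mathcal I}Y_i$. By Lemma 10(a) and $|\Sigma_1|=|\Sigma_2|$, the $Y_i$ are independent with a common continuous law, and $\mathsf P(Y_i>y)\sim c\,y^{-1/\zeta}$. Let $F_{\mathcal I}$ be the off-diagonal part of $T_{\mathcal I}$. The two possible values of $\omega_i^2$ differ by $(n_2-n_1)/(n_1n_2)$, so
$$T_{\mathcal I}-T_{\rm obs}=A_d(b)\frac{n_2-n_1}{n_1n_2}(\Lambda_{\mathcal I}-\Lambda_{\rm obs})+F_{\mathcal I}-F_{\rm obs}. \tag{15}$$

Both densities are bounded by a multiple of $K_{\nu,\lambda\mathrm{Id}}$ for large $\lambda$. The sum of two independent matrices with that density is Wishart with $2\nu$ degrees of freedom. Lemma 10(a) and $\nu>d$ then give $\mathsf E|Z_i+Z_j|^{-q}<\infty$ for $i\ne j$. By (1), $\kappa_b(Z_i,Z_j)$ is integrable, and
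$$\sup_{b>0}\max_{\mathcal I}\frac{|F_{\mathcal I}|}{A_d(b)}\ll\frac1n\sum_{i\ne j}|Z_i+Z_j|^{-q}=O_{\mathsf P}(n). \tag{16}$$

**Step 2: proof of (i).** The sum $\sum_iY_i$ is $O_{\mathsf P}(n^\zeta)$ if $\zeta>1$, and $o_{\mathsf P}(n^2)$ otherwise. The first term on the right of (15) is therefore $o_{\mathsf P}(n)$, uniformly in $\mathcal I$.

The law of large numbers for $U$-statistics gives $F_{\rm obs}/n\to\gamma(1-\gamma)\|W_bg\|_2^2$ in probability, where $g=f^{(1)}-f^{(2)}$. This limit is positive. Indeed, $W_bg(S)$ is a nonzero multiple of the Laplace transform of $|X|^{1/(2b)}g(X)$ at $S^{-1}/(2b)$, and the Laplace transform is injective.

Now split $\kappa_b=\kappa'+\kappa''$ by restricting its defining integral to a compact subset of the cone and to its complement. Then $\kappa'$ is bounded and nonnegative. By dominated convergence, $\max_{i\ne j}\mathsf E\kappa''(Z_i,Z_j)$ can be made arbitrarily small by enlarging the compact set. We have
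$$F_{\mathcal I}\le\sum_{i,j}\omega_i\omega_j\kappa'(Z_i,Z_j)+O(n^{-1})\sum_{i\ne j}\kappa''(Z_i,Z_j).$$
The first sum is nonnegative. Its permutation mean is at most $\sup\kappa'$, because $\sum_i\omega_i^2=1$ and $\mathsf E_{\mathcal I}\,\omega_i\omega_j<0$ for $i\ne j$. Hence $\mathsf E\max(F_{\mathcal I},0)=o(n)$ for uniform $\mathcal I$. It follows from (15) that $\mathsf Ep_{\rm perm}\to0$.

**Step 3: proof of (ii).** The hypothesis forces $\zeta>2$, and $n_1\ne n_2$ for large $n$. Let $p^*$ be the permutation $p$-value of $(n_2-n_1)\Lambda_{\mathcal I}$. The $Y_i$ are exchangeable and there are almost surely no ties, so $p^*$ is uniform on $\{k/\binom n{n_1}:1\le k\le\binom n{n_1}\}$.

By (15) and (16), whatever the bandwidth,
$$\mathsf E|p_{\rm perm}-p^*|\le\mathsf P\big(|\Lambda_{\mathcal I}-\Lambda_{\rm obs}|\le D_n\big),$$
where $D_n=O_{\mathsf P}(n^3/|n_1-n_2|)=o_{\mathsf P}(n^\zeta)$.

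Given $\mathcal I$, the variable $\Lambda_{\mathcal I}-\Lambda_{\rm obs}$ is the difference of two independent sums of $k_n$ copies of $Y_1$, and $k_n/n\to\gamma(1-\gamma)$ in probability. Thus $n^{-\zeta}(\Lambda_{\mathcal I}-\Lambda_{\rm obs})$ converges to a nondegenerate symmetric stable law of index $1/\zeta$. That law has no atom at zero, so $p_{\rm perm}-p^*\to0$ in probability. ∎

## Appendix B. Technical lemmas

The first lemma describes how the Wishart kernel acts on the weight $w_t$.

**Lemma 6.** *If $b_0$ is small enough, then for $b\le b_0$, $t>0$ and $X\in\mathcal S_{++}^d$:*

*(a) $A_d(b)\asymp b^{-r/2}$, $\int k_{b,S}(X)\,\mathrm dS\le2$, and $\|W_bg\|_2^2\le2\|g\|_2^2$ for all $g\in L^2$;*

*(b) $\int w_t(S)k_{b,S}(X)\,\mathrm dS\le2w_t(X)$;*

*(c) $\int_{|S|^q>t}k_{b,S}(X)^2\,\mathrm dS\le2A_d(b)\,w_t(X)/t$.*

*Proof.* Substitute $S=U^{-1}$, with $\mathrm dS=|U|^{-2q}\mathrm dU$, and use the multivariate gamma integral. For $x\in\{0,q\}$ and small $b$, this gives
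$$\int|S|^{-x}k_{b,S}(X)\,\mathrm dS=(2b)^{d(x-q)}\frac{\Gamma_d(1/(2b)+x)}{\Gamma_d(1/(2b)+q)}\,|X|^{-x}. \tag{17}$$
The coefficient equals $1$ for $x=q$, and tends to $1$ as $b\downarrow0$ for $x=0$. This proves (b) and the integral bound in (a). The operator bound follows from Jensen's inequality, and the order of $A_d(b)$ was recalled after (1).

By inspection, $k_{b,S}(X)^2$ is a constant multiple of $|S|^{-q}k_{b/2,S}(X)$. Integrating in $S$ and using (17) identifies the constant as $A_d(b)$. Since $|S|^{-q}=w_t(S)/t$ on $\{|S|^q>t\}$, part (c) follows from (b) at bandwidth $b/2$. ∎

For the next two lemmas, lift functions to $GL_d(\mathbb R)$ by $\tilde g(G)=g(GG^\top)$. Under $G=S^{1/2}O$, the measure $\mathrm dS\,\mathrm dO$ is a constant multiple of $|\det G|\,\mathrm dG$ (Muirhead, 1982, Theorem 2.1.14). Let $\|\cdot\|$ be the $L^2$ norm for this measure, so that $\|\tilde g\|=\|g\|_2$. Define $R_Hv(G)=v(Ge^{H/2})$. A linear change of variables gives
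$$\|R_Hv\|=e^{-q\operatorname{tr}(H)/2}\|v\|,\qquad [g]_s=\sup_{0<\|H\|_F\le1}\|H\|_F^{-s}\|(R_H-1)^m\tilde g\|. \tag{18}$$
In particular, $R_H$ is a scalar multiple of a unitary operator.

The second lemma shows that Wishart smoothing retains a fixed fraction of any sufficiently large signal, at every order of smoothness.

**Lemma 7.** *If $b_0=b_0(d)$ is small enough, then for $b\le b_0$, $s>0$ and $g\in L^2$,*
$$\|W_bg\|_2\ge\tfrac12\|g\|_2-C(d,s)\,b^{s/2}[g]_s .$$

*Proof.* Let $\mathfrak W$ have density $k_{b,\mathrm{Id}}$ and put $\mathfrak H=\log\mathfrak W$. Then $\widetilde{W_bg}=\mathsf ER_{\mathfrak H}\tilde g$, so
$$\|W_bg-g\|_2\le\mathsf E\|(R_{\mathfrak H}-1)\tilde g\|.$$
The Wishart moment formulas give $\mathsf E\|\mathfrak W-\mathrm{Id}\|_F^2\ll b$ and $\mathsf E|\mathfrak W|^{-q}\ll1$ for small $b$. The first implies $\mathsf E\min(1,\|\mathfrak H\|_F^2)\ll b$.

The operator $R_H-1$ is normal. For $\|H\|_F\le1$, the spectral theorem and Hölder's inequality give
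$$\|(R_H-1)\tilde g\|\le\|(R_H-1)^m\tilde g\|^{1/m}\|g\|_2^{1-1/m}\le\big(\|H\|_F^s[g]_s\big)^{1/m}\|g\|_2^{1-1/m}.$$
On $\{\|\mathfrak H\|_F>1\}$, use instead the bound $(1+|\mathfrak W|^{-q/2})\|g\|_2$ from (18). Jensen's inequality on the first event and Cauchy–Schwarz on the second yield
$$\|W_bg-g\|_2\le C(d,s)\big(b^{s/2}[g]_s\big)^{1/m}\|g\|_2^{1-1/m}+C(d)\sqrt b\,\|g\|_2 .$$
Choose $b_0$ with $C(d)\sqrt{b_0}\le1/4$, and apply Young's inequality to the first term. ∎

The third lemma allows a density to be perturbed multiplicatively without any pointwise regularity. Its proof is a weighted version of the classical argument for Marchaud's inequality (DeVore and Lorentz, 1993, Chapter 2).

**Lemma 8.** *Let $0<h\le1$, $t>0$ and $a=w_t^{1/2}$. Suppose that $\xi$ is smooth and that, for $0\le k\le m$, its $k$th derivative along every unit-speed geodesic is bounded in absolute value by $h^{-k}a$. Then, for $f\in L^2$,*
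$$[f\xi]_s\le C(d,s)\big\{[f]_s+h^{-s}\|af\|_2\big\}.$$

*Proof.* We omit tildes. Fix $H$ with $\|H\|_F=1$, and write $R_u=R_{uH}$ and $D_u=R_u-1$. The function $\log a$ is Lipschitz for $d_A$, uniformly in $t$. Hence $R_ua\asymp a$ and $\|aR_uv\|\ll\|av\|$ for $|u|\le m$.

If $h\le u\le1$, then $\|D_u^m(f\xi)\|\ll\|af\|\le(u/h)^s\|af\|$. If $u\le h$, the discrete Leibniz formula
$$D_u^m(f\xi)=\sum_{k=0}^m\binom mk(D_u^kf)(R_u^kD_u^{m-k}\xi)$$
and the derivative bounds give
$$\|D_u^m(f\xi)\|\ll(u/h)^s\sum_{k=0}^my_k(u),\qquad y_k(u):=(u/h)^{m-s-k}\|aD_u^kf\|. \tag{19}$$
Let $\bar y_k=\sup_{0<u\le h}y_k(u)$. Then $\bar y_0\le\|af\|$ and $\bar y_m\le h^s[f]_s$.

For $1\le k<m$, there is a polynomial $P_k$ such that
$$(z-1)^k=2^{-k}(z^2-1)^k-P_k(z)(z-1)^{k+1}.$$
Substituting $z=R_u$ gives $y_k(u)\le2^{s-m}y_k(2u)+C\bar y_{k+1}$ for $u\le h/2$. For $h/2<u\le h$, we have $y_k(u)\ll\|af\|$. Since $2^{s-m}<1$, iteration yields $\bar y_k\ll\|af\|+\bar y_{k+1}$.

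By downward induction, every $\bar y_k$ is $\ll\|af\|+h^s[f]_s$. Insert this in (19). ∎

The fourth lemma records the properties of the critical radius.

**Lemma 9.** *Equation (3) has a unique positive solution. As $n\to\infty$, both $\rho_n$ and $t_n=n^{-2}\rho_n^{-2-r/s}$ tend to zero, and $n^2\rho_n^{4+r/s}$ increases to $V_{2,2}\in(0,\infty]$. In particular, $n\rho_n^2\to\infty$.*

*Proof.* The function $Q_f$ is positive, bounded, continuous and nondecreasing, with $Q_f(0+)=0$. This gives existence and uniqueness. Equation (3) is equivalent to $t_nQ_f(t_n)^{1+r/(2s)}=n^{-2}$, so $t_n\downarrow0$ and $\rho_n^2=Q_f(t_n)\to0$. Finally,
$$n^2\rho_n^{4+r/s}=\frac{Q_f(t_n)}{t_n}=\int f(S)^2\min(t_n^{-1},|S|^{-q})\,\mathrm dS,$$
and monotone convergence applies. ∎

The last lemma collects the facts used about Wishart laws.

**Lemma 10.** *Let $\mathfrak X$ have density $f=K_{\nu,\Sigma}$.*

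*(a) The law of $|\mathfrak X|$ is continuous and depends on $\Sigma$ only through $|\Sigma|$. Moreover, $\mathsf P(|\mathfrak X|\le x)\sim c\,x^{(\nu-d+1)/2}$ as $x\downarrow0$, for some $c>0$.*

*(b) If $\nu>d$, then $f\in L^2$ and $[f]_s<\infty$ for all $s>0$.*

*(c) If $\nu>d$ and $\theta=(\nu-d)/q$, then, as $t\downarrow0$, $Q_f(t)$ has order $t$, $t\log(1/t)$ or $t^\theta$, according as $\theta>1$, $\theta=1$ or $\theta<1$.*

*Proof.* (a) By Bartlett's decomposition, $|\mathfrak X|/|\Sigma|$ is a product of independent chi-square variables with $\nu,\nu-1,\dots,\nu-d+1$ degrees of freedom. Put $k=\nu-d+1$. We have $\mathsf P(\chi_k^2\le y)\le c_ky^{k/2}$, with asymptotic equality as $y\downarrow0$. The other factors have finite moments of order $-k/2$. Condition on them and apply dominated convergence.

(b) Let $S=GG^\top$, $\|H\|_F=1$ and $|u|\le m$. The derivatives of order at most $m$ of $u\mapsto f(Ge^{uH}G^\top)$ are bounded by a multiple of
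$$(1+\operatorname{tr}S)^m|S|^{\nu/2-q}e^{-c\operatorname{tr}S}$$
for some $c>0$. This function is square integrable when $\nu>d$. Hence $\|(R_{uH}-1)^m\tilde f\|\ll u^m\le u^s$ for $0<u\le1$.

(c) The density $f^2/\|f\|_2^2$ equals $K_{2\nu-d-1,\Sigma/2}$. If $\mathfrak Y$ has this density, then (a) gives $\mathsf P(|\mathfrak Y|^q\le x)\asymp\min(1,x^\theta)$. Therefore
$$Q_f(t)=\|f\|_2^2\int_0^1\mathsf P(|\mathfrak Y|^q\le t/y)\,\mathrm dy\asymp t+t^\theta\int_t^1y^{-\theta}\,\mathrm dy,$$
which has the stated orders. ∎
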